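# A continuum of minimax rates for averaging marginal quantiles under bounded conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well one can compete, in check loss, with the best affine combination of $p$ unknown marginal quantile functions whose weights have $\ell_1$ norm at most a fixed $W$. We take $n\le p\le e^n$ and allow any covariate distribution. The marginal quantiles are bounded and smooth. The conditional density of the response, which need not be continuous, lies between a small constant $b$ and $\kappa b$ on a fixed interval, with $\kappa>1$. Put $\ell=(\log p)/n$ and $W_c=4\sqrt\kappa/(1+\sqrt\kappa)^2$. Apart from the cost of estimating one univariate function, the minimax regret has order $\ell$ for $W<W_c$, order $\ell\log^2(e/\ell)$ for $W=W_c$, and order $\sqrt\ell$ for $W\ge1$. For $W_c<W<1$ it is a power of $\ell$ whose exponent, given by an explicit equation, passes continuously through every value between $1$ and $1/2$. For $W>W_c$ we also show that every affine combination of the exact marginal quantiles, however its weights are estimated, has worst-case regret at least of order $\sqrt\ell$. The usual form of model average is therefore suboptimal throughout the intermediate range.

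## 1. Introduction

When a response has to be forecast from many predictors, a full nonparametric fit is out of reach, while the regression on any single predictor is easy to estimate. Li et al. (2015) therefore approximated the conditional mean by an affine combination of marginal regressions, and Chen et al. (2018) added screening and penalization. Tu et al. (2018) carried the idea over to conditional quantiles. They studied penalized weights under $p^2/n\to0$ and named the ultra-high dimensional case as a topic for further work. De Gooijer and Zerom (2019) proposed a related method. Guo and Zhang (2022) and Lv and Ma (2026) averaged richer semiparametric quantile models.

The limits of weight selection are the subject of aggregation theory. For $p\ge n$ arbitrary bounded candidates and squared loss, competing with their best convex combination costs $\{(\log p)/n\}^{1/2}$; see Juditsky and Nemirovski (2000), Tsybakov (2003) and Lecué (2013). Replacing the simplex by an $\ell_1$ ball of any fixed radius changes only the constant (Wang et al., 2014). Recently, Peng (2026) showed that the convex aggregation rate remains the same for affine estimators. For check loss, Shan and Yang (2009) obtained oracle inequalities relative to the best single candidate.

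Marginal quantiles are not arbitrary candidates, since each has exact conditional coverage given its own predictor. For means, the analogous property implies that a nontrivial convex average can be improved by moving it away from the unconditional mean. This is known as extremizing (Ranjan and Gneiting, 2010; Satopää and Ungar, 2015). Guo et al. (2026) and Song et al. (2026) studied robust rules for combining calibrated forecasts and reported quantiles. Our question is different: what does exact marginal coverage imply for the rate at which a quantile average can be learned from a sample?

We answer it for $n\le p\le e^n$, arbitrary covariate distributions, bounded smooth marginal quantiles, and conditional densities that lie between two constants on a fixed interval. There are three contributions.

(1) We find the minimax regret, up to constants, for every fixed bound $W$ on the $\ell_1$ norm of the competing weights. For every $W<1$ it is faster than the general aggregation rate. In an intermediate range its exponent varies continuously with $W$ and depends on the ratio of the density bounds.

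(2) We show that in this range the affine form used by Tu et al. (2018) misses the optimal rate by a power, even with a perfect first step and an arbitrary second step. A nonlinear transformation of the marginal fits removes the loss.

(3) For $W\ge1$ we show that marginal coverage does not improve the rate. This remains true for convex weights, uniformly distributed predictors, known linear marginal quantiles and Lipschitz densities of the response given each predictor.

Our second step is a version of $Q$-aggregation (Dai et al., 2012), and its stochastic analysis follows Lecué and Rigollet (2014). Hiding a sparse average among many candidates is the standard route to aggregation lower bounds. The new ingredients are a sharp inequality for marginal quantiles and the distributions that make it tight. The device of pairing a supporting-line inequality with a geometric sequence of two-point laws is familiar from martingale inequalities (Burkholder, 1984).

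Section 2 formulates the problem and describes the predictor. Section 3 states the theorems, Section 4 constructs the least favourable distributions, and Section 5 concludes. The Appendix contains the proofs.

## 2. Model approximation and prediction method

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^p\times\mathbb R$. From now on, $X_j$ denotes the $j$th coordinate of the generic vector $X$. Fix $\tau\in(0,1)$. The marginal quantile function $m_j$ satisfies
$$P\{Y\le m_j(X_j)\mid X_j\}=\tau. \tag{1}$$
Let $\rho_\tau(u)=\tau u-uI(u<0)$. The risk of a predictor $q$ is
$$R(q)=E[\rho_\tau\{Y-q(X)\}-\rho_\tau(Y)],$$
and $R_n$ is its sample version. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and $\mathbb E$ for expectation over the sample. The regret of an estimated predictor $\hat q$ is
$$\mathrm{Reg}_W(\hat q,P)=\mathbb E R(\hat q)-\inf\Big\{R\Big(w_0+\sum_{j=1}^p w_jm_j\Big):\ w_0\in\mathbb R,\ \sum_{j=1}^p|w_j|\le W\Big\}. \tag{2}$$
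The model average need not equal the joint conditional quantile. If the optimal weights of Tu et al. (2018), with every marginal taken at level $\tau$, have $\ell_1$ norm at most $W$, then the benchmark in (2) is their target.

Fix an integer $\beta\ge2$ and $c_m>0$. Let $\mathcal H$ be the set of functions $m:[0,1]\to[-1,1]$ whose derivative of order $\beta-1$ is Lipschitz with constant $c_m$.

For $W<1$ we use two steps. The first step computes, for each $j$, a minimizer $\hat m_j$ of $R_n\{m(x_j)\}$ over $m\in\mathcal H$. The second step uses an odd function $g$, a step size $t>0$, and the candidates
$$q(x)=u_0+u_1m(x_j)+t\,g\{m(x_j)-a\}. \tag{3}$$
They are indexed by $j\le p$, $m\in\mathcal H$, $|u_0|\le4$, $|u_1|\le1$ and $|a|\le a_0=2/(1-W)$. For a probability measure $\pi$ on this index set, put $q_\pi=\int q\,d\pi$ and
$$\mathcal Q_n(\pi)=(1-\nu)R_n(q_\pi)+\int\big[\nu R_n(q)+R_n\{m(x_j)\}-R_n(\hat m_j)\big]\,d\pi . \tag{4}$$
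Here $\nu>0$ is a tuning parameter, and the last two terms penalize candidates built on a poor marginal fit. A measurable minimizer $\hat\pi$ exists by compactness and continuity. We predict by $\hat q=q_{\hat\pi}$.

## 3. The theoretical results

Fix $0<b<B$ with $b\le\min(\tau,1-\tau)/20$, and let $\kappa=B/b$. Let $\mathcal P$ be the class of distributions that satisfy the following conditions.

(C1) On $[-6,6]$, the conditional distribution of $Y$ given $X$ has a density with values in $[b,B]$.

(C2) For every $j$, equation (1) holds for some $m_j\in\mathcal H$.

Put
$$\ell=\frac{\log p}{n},\qquad r_n=n^{-2\beta/(2\beta+1)},\qquad W_c=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
For $0<W<1$ and $\gamma\ge2$, define
$$H_\gamma(y)=\frac{(y-W)y^{\gamma-1}}{y-1},\qquad H_\gamma^*=\min_{y>1}H_\gamma(y).$$
The minimum is attained at the larger root $\eta$ of $(\gamma-1)(y-W)(y-1)=(1-W)y$. Hence $W^{-\gamma/2}H^*_\gamma$ is continuous in $(W,\gamma)$. It decreases strictly in $W$ and increases strictly to infinity in $\gamma$.

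For $\gamma=2$ we have $\eta=1+\sqrt{1-W}$ and $H_2^*=\eta^2$. It follows that $H_2^*-\sqrt\kappa\,W$ has the sign of $W_c-W$. Thus, for $W_c\le W<1$, there is a unique $\gamma\ge2$ with
$$H^*_\gamma=\sqrt\kappa\;W^{\gamma/2}. \tag{5}$$
Since $H_\gamma^*\le(1+\sqrt{1-W})^\gamma$, this solution increases continuously from $2$ to infinity as $W$ runs from $W_c$ to $1$. Define
$$\psi=\begin{cases}\ell,&0<W<W_c,\\ \ell\log^2(e/\ell),&W=W_c,\\ \ell^{\gamma/(2\gamma-2)},&W_c<W<1,\\ \ell^{1/2},&W\ge1,\end{cases}\qquad\qquad s_n=\psi/\ell .$$
The odd function $g$ in (3) is given for $v\ge0$ by
$$g(v)=\begin{cases}v,&W<W_c,\\ s_n^{-1}\,v\log_+(v/\sqrt\ell),&W=W_c,\\ (v^{\gamma-1}-v/s_n)_++v^{2\gamma-3},&W_c<W<1.\end{cases} \tag{6}$$
In the theorems, the positive constants $c$, $C$ and $n_0$ depend only on $\tau,b,B,\beta,c_m$ and $W$.

**Theorem 1.** Fix $W>0$. If $n\ge n_0$ and $n\le p\le e^n$, then
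$$c(\psi+r_n)\le\inf_{\hat q}\sup_{P\in\mathcal P}\mathrm{Reg}_W(\hat q,P)\le C(\psi+r_n),$$
where the infimum is over all estimators. For $W<1$, the upper bound is attained by (4) and (6), with suitable constants $t$ and $\nu s_n$.

*Remark 1.* The term $r_n$ is the cost of estimating a single function in $\mathcal H$. The term $\psi$ is the cost of averaging. Table 1 shows how quickly its exponent changes.

**Table 1.** Rounded solutions of (5) for $\kappa=9$, where $W_c=3/4$.

| $W$ | 0.75 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $\gamma$ | 2 | 2.30 | 3.79 | 6.74 | 30.3 |
| $\gamma/(2\gamma-2)$ | 1 | 0.88 | 0.68 | 0.59 | 0.52 |

**Theorem 2.** Fix $W>W_c$, and let $n\ge n_0$ and $n\le p\le e^n$. Let $\hat q=\hat w_0+\sum_j\hat w_jm_j$, where the real weights are arbitrary measurable functions of the sample and of the true $m_1,\ldots,m_p$. Then
$$\sup_{P\in\mathcal P}\mathrm{Reg}_W(\hat q,P)\ge c\sqrt\ell .$$

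*Remark 2.* For $W_c<W<1$, no penalty or tuning rule can make an affine combination of the exact marginals attain the rate of Theorem 1. For $W<W_c$, the function $g$ is linear, so our predictor is affine in its marginal fits. Thus $W_c$ is also the point beyond which a nonlinear correction is needed.

**Theorem 3.** Let $\mathcal P_0\subset\mathcal P$ consist of the laws under which, for every $j$, $X_j$ is uniform, $m_j(x)=2x-1$, and the conditional density of $Y$ given $X_j=x$ is $C$-Lipschitz in $(x,y)$. If $n\ge n_0$ and $n\le p\le e^n$, then every estimator satisfies
$$\sup_{P\in\mathcal P_0}\Big\{\mathbb ER(\hat q)-\min_{w_j\ge0,\ \sum_j w_j=1}R\Big(\sum_jw_jm_j\Big)\Big\}\ge c\sqrt\ell .$$

*Remark 3.* The laws used in this bound satisfy the conditions that Tu et al. (2018) place on the pairs $(X_j,Y)$. The bound holds for every fixed $\kappa>1$, however close to one.

## 4. Examples

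The examples share one format. There is a latent state $K$, and the coordinates of $X$ are independent and identically distributed given $K$. We specify
$$G(y)=P(Y\le y\mid K,X)-\tau$$
on $[-6,6]$. Unless stated otherwise, the remaining mass is spread uniformly on $[-7,-6]$ and on $[6,7]$. The scale parameters below are taken small enough that each of these two masses is at least $\min(\tau,1-\tau)/4$, which the bound on $b$ permits. If all slopes of $G$ lie in $[b,B]$, then (C1) follows by averaging over $K$.

Under a base law $P_\emptyset$, the function $G=G_K$ depends only on the state. Each state has a reference value $z_K$. There are also variables $\xi_j=\xi(K,X_j)$ with $E(\xi_j\mid K)=0$. For a set $S$ of $s$ indices, the law $P_S$ keeps the distribution of $(K,X)$ and has
$$G(y)=G_K(y)-B\Delta_S\,\varphi_K(y),\qquad \Delta_S=\frac1s\sum_{j\in S}\xi_j,\qquad \varphi_K(z_K)=1. \tag{7}$$
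In Examples 2 and 3, $\varphi$ is a fixed smooth function supported in $(-1,1)$ with $\varphi(0)=1$.

**Example 1.** Let $W_c\le W<1$, let $\gamma$ solve (5), and let $\eta$ minimize $H_\gamma$ on $(1,\infty)$. For a small $y_0>0$, put
$$r=\frac{\eta^2}{W},\qquad y_k=y_0r^k,\qquad p_+=\frac{\eta-W}{\eta^2-W},\qquad p_-=1-p_+=\frac{\eta(\eta-1)}{\eta^2-W}.$$
The states are $0,\ldots,N$, and each coordinate has a level $L_j$. In state $0$, $L_j=0$. In state $k\ge1$, $L_j$ equals $k$ with probability $p_+$ and $k-1$ otherwise. We observe $X_j=x_{L_j}$, where $x_k=1/(N-k+2)$.

Let $z_K=WE(y_{L_j}\mid K)$. Then $z_0=Wy_0$, and $z_k=Wy_k/\eta=\eta y_{k-1}$ for $k\ge1$. Let $G_k(z_k)=0$. The slope of $G_k$ is $B$ on $[y_{k-1},z_k]$ when $k\ge1$, and $b$ everywhere else. In (7), take $\xi_j=Wy_{L_j}-z_K$ and $\varphi_K\equiv1$.

Given $\chi_1\ge\cdots\ge\chi_N>\chi_{N+1}=0$, the state probabilities are defined by
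$$\omega_k\propto r^{-\gamma k}\chi_k^2\quad(k\ge1),\qquad \omega_0\,b(1-W)=\omega_1p_-B(\eta-1).$$
The second equation gives $P_\emptyset(Y\le y_0\mid L_j=0)=\tau$. Equation (5) gives
$$\frac{p_+b(1-W/\eta)}{p_-B(\eta-1)}=\frac{(\eta-W)^2}{\kappa\eta^2(\eta-1)^2}=r^{-\gamma}.$$
Hence, for $1\le k\le N$,
$$\begin{aligned}P_\emptyset(Y\le y_k,L_j=k)-\tau P(L_j=k)&=\omega_kp_+b(1-W/\eta)y_k-\omega_{k+1}p_-B(\eta-1)y_k\\&=p_+b(1-W/\eta)\,\omega_ky_k\,(1-\chi_{k+1}^2/\chi_k^2).\end{aligned} \tag{8}$$
If $\chi_1=\cdots=\chi_N$, then $y_k$ is exactly the marginal quantile at every level except the last, which is rare. The marginal quantiles then have a power tail of index $\gamma$. They disagree substantially, yet $W$ times their average is almost the joint quantile.

**Example 2.** Let $W_c<W<1$. Choose $b<b'<B'<B$ with $b'\le2b$ and $b'(H_2^*)^2<B'W^2$. Take $\eta=1+\sqrt{1-W}$, and define $y_0,y_1,p_\pm$ as in Example 1.

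In a *split* state, $2X_j-1$ equals $y_1$ with probability $p_+$ and $y_0$ otherwise. There $z_K=\eta y_0$ and $G_K(z_K)=0$, and the slope is $B'$ on $[y_0,z_K]$ and $b'$ elsewhere. Put $e_0=p_-G_K(y_0)$ and $e_1=p_+G_K(y_1)$. Direct substitution gives
$$\frac{e_1y_1}{-e_0y_0}=\frac{b'(H_2^*)^2}{B'W^2}<1,\qquad\text{so}\qquad \omega:=-\frac{e_0y_0+e_1y_1}{b'(1-W)(y_0^2+y_1^2)}>0.$$
The number $\omega$ does not depend on the scale $y_0$, which is a small constant.

For $i=0,1$, add a *unanimous* state with $\omega$ times the probability of the split state. In it, $2X_j-1=y_i$ for all $j$, $z_K=Wy_i$, and $G_K(y)=b'(y-y_i)-e_i/\omega$. Finally, add the mirror images of these three states with the same probabilities. A mirror image changes the signs of $2X_j-1$ and $z_K$, and replaces $G_K(y)$ by $-G_K(-y)$.

The unanimous states cancel the coverage errors $e_i$, so $m_j(x)=2x-1$. Symmetry and the choice of $\omega$ give
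$$Ez_K=0,\qquad E\,G_K(z_K)=0,\qquad E\{z_KG_K(z_K)\}=0. \tag{9}$$
In (7), take $\xi_j=\alpha(Wm_j-z_K)$ and $\varphi_K(y)=\varphi\{(y-z_K)/d\}$. The constant $d$ is so small that $\varphi_K$ vanishes at the values of $m_j$ in state $K$. The constant $\alpha\in(0,1)$ is so small that all slopes stay in $[b,B]$. Then $m_j(x)=2x-1$ under every $P_S$.

**Example 3.** Choose $b<b'<B'<B$ with $b'\le2b$, and put $\vartheta=(b'/B')^{1/3}$. Lay intervals $I_k$, $k\in\mathbb Z$, side by side in increasing order, with midpoints $c_k$, $c_0=0$, and half-lengths $d_k=d\vartheta^{|k|}$. For small $d$, their union lies in $[-1/2,1/2]$. Draw $k$ with probability $\omega_k\propto\vartheta^{2|k|}$. Independently, draw $U$ from a smooth density $f_U$ supported in $[-1/2,1/2]$.

In state $K=(k,U)$, let $z_K=U+c_k$, and let $2X_j-1=z_K\pm d_k$ with equal probabilities. Let $G_K(z_K)=0$. The slope is $B'$ on the left half of $U+I_k$ if $k>0$, and on the right half if $k<0$. It is $b'$ elsewhere. For $k\ge0$ we have
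$$\omega_kb'd_k=\omega_{k+1}B'd_{k+1},$$
so the coverage errors of adjacent states cancel at their common endpoint. The negative side is symmetric. Thus (1) holds with $m_j(x)=2x-1$.

We next make the pairs $(X_j,Y)$ regular. Their joint density $f_1$ in the model above is bounded and vanishes for $|y|>7$. Let $f_0(x,y)=f_\varepsilon(y-2x+1)$, where $f_\varepsilon$ is a Lipschitz density that has $\tau$-quantile zero and equals $b'$ on $[-8,8]$. Use the model above with a small probability $\phi$. Otherwise, set $X_1=\cdots=X_p$, draw $(X_1,Y)$ from $(f_0-\phi f_1)/(1-\phi)$, and put $K=X_1$ and $z_K=2X_1-1$.

As $\phi\to0$, the conditional density in these new states tends to $b'$ uniformly on $[-6,6]$. So (C1) holds for small $\phi$. Also $G_K(z_K)=0$, because $f_0$ and $f_1$ both satisfy (1) with the same function. Each pair $(X_j,Y)$ now has density $f_0$.

In (7), take $\xi_j=\alpha(m_j-z_K)$, which vanishes in the new states. In the other states take $\varphi_K(y)=\varphi\{(y-z_K)/d_k\}$. Slopes change by at most $B\alpha\sup|\varphi'|$, so (C1) is preserved for small $\alpha\in(0,1)$. The perturbation vanishes at both endpoints, so $m_j$ is unchanged. Under $P_S$, the density of $(X_j,Y)$ is $f_0$ for $j\notin S$. For $j\in S$ it is
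$$f_0(x,y)-\frac{\phi\alpha B}{s}\sum_{k}\sum_{\sigma=\pm1}\omega_k\,\sigma\,\varphi'\Big(\frac{y-2x+1}{d_k}+\sigma\Big)f_U(2x-1-c_k-\sigma d_k).$$
This is uniformly Lipschitz because $\sum_k\omega_k/d_k<\infty$. Hence $P_S\in\mathcal P_0$.

*Remark 4.* In the base law of Example 3, keep two coordinates and place them at opposite endpoints in random order. Then $(m_1+m_2)/2$ is exactly the joint conditional quantile, although $m_1(X_1)\ne m_2(X_2)$ with positive probability. For bounded conditional means this is impossible (Satopää and Ungar, 2015, Theorem 2.2).

## 5. Conclusion

Under (C1), (C2) and $n\le p\le e^n$, we have determined the minimax regret of marginal quantile averaging for every fixed $\ell_1$ bound on the weights. The answer is governed by equation (5), which gives the tail index at which disagreeing marginal quantiles can balance each other. The same equation locates the threshold above which affine combinations of the exact marginals are held to the slow rate.

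The results have limits. The procedure (4) uses the constants of the class, and we make no claim about its computational cost. The bounds are not uniform in $W$. For $W_c\le W<1$, the lower bound of Theorem 1 uses unknown marginal quantiles. Examples 1 and 2 have discrete covariates and discontinuous densities, which the conditions of Tu et al. (2018) exclude. Under such additional regularity our upper bound still holds, but for $W<1$ it need not be sharp. The lower bound for $W\ge1$ survives their conditions on the pairs $(X_j,Y)$, by Theorem 3.

## Appendix

The constants $c$ and $C$ may change from line to line. Write $G(y)=P(Y\le y\mid X)-\tau$. The conditional check risk has derivative $G$. Hence, for predictors $q,q'$ with values in $[-6,6]$,
$$\frac b2\|q'-q\|^2\le R(q')-R(q)-E\{G(q)(q'-q)\}\le\frac B2\|q'-q\|^2. \tag{A.1}$$
In the examples, the same holds for functions of $(K,X)$, with $G$ as in (7).

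Since $|m_1|\le1$, we have $P(Y\le-1)\le\tau\le P(Y\le1)$. An optimal intercept in (2) is a $\tau$-quantile of $Y-\sum_jw_jm_j$. We may therefore restrict (2) to $|w_0|\le W+1$.

**Lemma 1.** Let $W<1$ and $P\in\mathcal P$. Let $T=w_0+\sum_jw_jm_j$ with $|w_0|\le2$ and $|w_j|\le W\lambda_j$, where $\lambda$ is a probability vector. Put $a=w_0/(1-\sum_{j\ge1}w_j)$ and
$$\bar g=\sum_j\lambda_jg(m_j-a),\qquad A_1=\sum_j\lambda_j\|m_j-a\|^2,\qquad A_2=\sum_j\lambda_j\|g(m_j-a)\|^2.$$
Then there is a constant $c_1>0$ such that
$$-E\{G(T)\bar g\}\ge c_1(A_1/s_n+A_2)-C\psi .$$

**Proof of Lemma 1.** We have $|a|\le a_0$ and $T-a=\sum_jw_j(m_j-a)$. Fix $X$, and put $v_j=|m_j-a|\le a_0+1$ and $\zeta=|T-a|$. Then
$$\zeta\le W\sum_j\lambda_jv_j. \tag{A.2}$$
Let $D(v,\zeta)=b(v-\zeta)_+-B(\zeta-v)_+$. We claim that
$$\{G(m_j)-G(T)\}\,g(m_j-a)\ge g(v_j)D(v_j,\zeta).$$
If $m_j-a$ and $T-a$ have the same sign, this follows from (C1). Otherwise, the left side is at least $b(v_j+\zeta)g(v_j)$, and the claim again holds. By (1), $E\{G(m_j)g(m_j-a)\}=0$. Therefore
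$$-E\{G(T)\bar g\}\ge E\sum_j\lambda_jg(v_j)D(v_j,\zeta). \tag{A.3}$$

Put $\theta=\sqrt W$ and $J=\{j:\theta v_j\ge\zeta\}$. For real $k\ge1$, (A.2) and Jensen's inequality give
$$\sum_{j\notin J}\lambda_jv_j^k\le(\zeta/\theta)^k\le\theta\sum_j\lambda_jv_j^k.$$
Hence
$$\sum_{j\in J}\lambda_jv_j^k\ge(1-\theta)\sum_j\lambda_jv_j^k. \tag{A.4}$$

Suppose first that $W\ge W_c$. The key inequality is
$$v^{\gamma-1}D(v,\zeta)\ge bH^*_\gamma\,(\zeta/W)^{\gamma-1}(v-\zeta/W),\qquad v,\zeta\ge0. \tag{A.5}$$
It is trivial if $v=0$ or $\zeta=0$. Otherwise, by homogeneity, we may take $\zeta=W$. For $v>1$ it is the definition of $H_\gamma^*$. For $W\le v\le1$, the left side is nonnegative and the right side is nonpositive. For $0<v<W$, the identity $H_\gamma(v)=W^\gamma/H_\gamma(W/v)$ and (5) give
$$B(W-v)v^{\gamma-1}=B(1-v)H_\gamma(v)\le(1-v)\frac{BW^\gamma}{H^*_\gamma}=bH^*_\gamma(1-v).$$
This proves (A.5). Together with (A.2), it yields
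$$\sum_j\lambda_jv_j^{\gamma-1}D(v_j,\zeta)\ge0. \tag{A.6}$$

By (6), $g(v)=v^{\gamma-1}h(v)$, where $h$ is nondecreasing and $h(0)=0$. Write
$$g(v)D(v,\zeta)=h(\zeta)v^{\gamma-1}D(v,\zeta)+v^{\gamma-1}D(v,\zeta)\{h(v)-h(\zeta)\}.$$
The first term has nonnegative average by (A.6). The second term is always nonnegative. Keeping it only for $j\in J$, we obtain
$$\sum_j\lambda_jg(v_j)D(v_j,\zeta)\ge b(1-\theta)\sum_{j\in J}\lambda_jv_j^\gamma\{h(v_j)-h(\theta v_j)\}. \tag{A.7}$$

If $\gamma>2$, put $\delta=\ell^{1/(2\gamma-2)}$, so that $\delta^{\gamma-2}=1/s_n$ and $\delta^\gamma=\psi$. Then $h(v)=\{1-(\delta/v)^{\gamma-2}\}_++v^{\gamma-2}$. Treating $\theta v\ge\delta$ and $\theta v<\delta$ separately gives
$$v^\gamma\{h(v)-h(\theta v)\}\ge c(v^2/s_n+v^{2\gamma-2})-C\psi .$$
Also $g(v)^2\le Cv^{2\gamma-2}$ for $v\le a_0+1$.

If $\gamma=2$, then $h(v)=s_n^{-1}\log_+(v/\sqrt\ell)$. Treating $\theta v\ge\sqrt\ell$ and $\theta v<\sqrt\ell$ separately gives
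$$v^2\{h(v)-h(\theta v)\}\ge cv^2/s_n-C\ell .$$
Also $g(v)^2\le Cv^2/s_n$, since $s_n=\log^2(e/\ell)$. In both cases, the lemma follows from (A.3), (A.4) and (A.7).

Finally, let $W<W_c$, so that $g(v)=v$ and $s_n=1$. The number $\tilde b=BW^2/(H_2^*)^2$ is less than $b$. The proof of (A.6) applies with $\gamma=2$ and $\tilde b$ in place of $b$. Hence, by (A.4),
$$\sum_j\lambda_jv_jD(v_j,\zeta)\ge(b-\tilde b)\sum_j\lambda_jv_j(v_j-\zeta)_+\ge(b-\tilde b)(1-\theta)^2\sum_j\lambda_jv_j^2 .$$
Now apply (A.3). $\square$

Let $\varepsilon_i$ be independent random signs, and let $\mathbb P_n^\varepsilon h$ be the average over the sample of $\varepsilon_i$ times the value of $h$ at the $i$th observation. Let $P_n$ denote the sample average. We use three standard facts.

- *Symmetrization.* For any deterministic offset $U$, $\mathbb E\sup_h\{(P-P_n)h-U(h)\}\le\mathbb E\sup_h\{2\mathbb P^\varepsilon_nh-U(h)\}$.
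- *Contraction* (Meir and Zhang, 2003). For 1-Lipschitz functions $\phi_i$ and real functions $a_i$ and $U$ of an index $\pi$, $\mathbb E\sup_\pi\{\sum_i\varepsilon_i\phi_i(a_i(\pi))-U(\pi)\}\le\mathbb E\sup_\pi\{\sum_i\varepsilon_ia_i(\pi)-U(\pi)\}$.
- *Entropy* (Kolmogorov and Tikhomirov, 1959). For $0<\delta\le1$, the class $\mathcal H$ has a $\delta$-net in the supremum norm with log-cardinality at most $C\delta^{-1/\beta}$.

**Lemma 2.** Let $\mathcal G$ be a class of functions of $(X,Y)$ bounded in absolute value by a constant $M$.

(i) If $\mathcal G$ is finite and $0<\lambda\le1/M$, then
$$\mathbb E\max_{h\in\mathcal G}\{\mathbb P_n^\varepsilon h-\lambda\|h\|^2\}\le\frac{\log|\mathcal G|}{n\lambda}.$$

(ii) Suppose that, for $0<\delta\le1$, $\mathcal G$ has a $\delta$-net in the supremum norm with log-cardinality at most $\log p+C\delta^{-1/\beta}$. Then, for each fixed $\lambda>0$,
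$$\mathbb E\sup_{h\in\mathcal G}\mathbb P_n^\varepsilon h\le C\sqrt\ell,\qquad \mathbb E\sup_{h\in\mathcal G}\{\mathbb P_n^\varepsilon h-\lambda\|h\|^2\}\le C(\ell+r_n).$$

**Proof of Lemma 2.** Since $\cosh x\le1+x^2$ for $|x|\le1$, each variable $\exp[n\lambda\{\mathbb P_n^\varepsilon h-\lambda\|h\|^2\}]$ has mean at most one. Summing over $\mathcal G$ and applying Jensen's inequality proves (i).

For (ii), let $h_\delta$ be a nearest point to $h$ in the $\delta$-net. Chain over the scales $2^{-k}\delta$, and apply Hoeffding's maximal inequality to the links. This gives
$$\mathbb E\sup_h\mathbb P_n^\varepsilon(h-h_\delta)\le C\sum_{k\ge0}2^{-k}\delta\Big\{\frac{\log p+(2^{-k}\delta)^{-1/\beta}}n\Big\}^{1/2}\le C\big(\delta\sqrt\ell+\delta^{1-1/(2\beta)}n^{-1/2}\big).$$
For the first bound, take $\delta=1$ and apply the same maximal inequality to the net. For the second, take $\delta^2=r_n$, use $\|h\|^2\ge\|h_\delta\|^2/2-\delta^2$, and apply (i) to the net, decreasing $\lambda$ if necessary. $\square$

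The function $g$ is Lipschitz on $[-a_0-1,a_0+1]$, uniformly in $n$ and $p$. From now on, $t$ is a constant so small that $tg$ is 1-Lipschitz and bounded by one on this interval. All candidates (3) then take values in $[-6,6]$. Define
$$\mathcal Q(\pi)=(1-\nu)R(q_\pi)+\int\big[\nu R(q)+R\{m(x_j)\}-R(m_j)\big]d\pi,\qquad V(\pi)=\int\|q-q_\pi\|^2d\pi .$$
Writing $m$ for $m(x_j)$, we obtain from (A.1) and (1) that
$$\frac b2V(\pi)\le\int R(q)\,d\pi-R(q_\pi)\le\frac B2V(\pi),\qquad R(m)-R(m_j)\ge\frac b2\|m-m_j\|^2. \tag{A.8}$$

**Lemma 3.** If $P\in\mathcal P$ and $0<\nu\le1/16$, then
$$\mathbb ER(\hat q)\le\min_\pi\mathcal Q(\pi)+C(\ell/\nu+r_n).$$

**Proof of Lemma 3.** Let $\pi^*$ minimize $\mathcal Q$, and put $q^*=q_{\pi^*}$. First-order optimality, (A.1) and (A.8) give
$$\mathcal Q(\pi)-\mathcal Q(\pi^*)\ge\frac{(1-\nu)b}2\|q_\pi-q^*\|^2,\qquad \mathcal Q(\pi)\ge R(q_\pi)+\frac{\nu b}2V(\pi)+\frac b2\int\|m-m_j\|^2d\pi .$$
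Add these inequalities, and use $1-\nu\ge\nu$ and $V(\pi)+\|q_\pi-q^*\|^2=\int\|q-q^*\|^2d\pi$. We get
$$R(q_\pi)-\mathcal Q(\pi^*)\le2\{\mathcal Q(\pi)-\mathcal Q(\pi^*)\}-\frac b2\int\big\{\nu\|q-q^*\|^2+\|m-m_j\|^2\big\}d\pi. \tag{A.9}$$

Put $Z(q,q')=(R-R_n)(q)-(R-R_n)(q')$ and
$$\Xi=\sup_{j,\ m\in\mathcal H}\Big\{Z(m,m_j)-\frac b8\|m-m_j\|^2\Big\}.$$
The loss difference $\rho_\tau(Y-m)-\rho_\tau(Y-m_j)$ is at most $|m-m_j|$ in absolute value, and these differences form a class as in Lemma 2(ii). Symmetrization therefore gives $\mathbb E\Xi\le C(\ell+r_n)$. By (A.8), $0\le R_n(m_j)-R_n(\hat m_j)\le\Xi$ for every $j$.

Replacing $\hat m_j$ by $m_j$ in (4) thus lowers the criterion by an amount in $[0,\Xi]$, and makes it unbiased for $\mathcal Q$. Since $\mathcal Q_n(\hat\pi)\le\mathcal Q_n(\pi^*)$,
$$\mathcal Q(\hat\pi)-\mathcal Q(\pi^*)\le(1-\nu)Z(\hat q,q^*)+\int\{\nu Z(q,q^*)+Z(m,m_j)\}\,d(\hat\pi-\pi^*)+\Xi .$$
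The integral against $\pi^*$ has mean zero. Let $U=\frac{\nu b}2\|q-q^*\|^2+\frac b4\|m-m_j\|^2$. Substitute into (A.9), and note that point masses are among the measures $\pi$. This yields
$$\mathbb ER(\hat q)-\mathcal Q(\pi^*)\le\mathbb E\sup_\pi\Big\{2Z(q_\pi,q^*)-\int U\,d\pi\Big\}+4\,\mathbb E\Xi .$$
By symmetrization and contraction, the first term on the right is at most
$$\mathbb E\sup_\pi\Big\{4\mathbb P_n^\varepsilon(q_\pi-q^*)-\int U\,d\pi\Big\}.$$
The expression in braces is linear in $\pi$, so the supremum may be taken over single candidates.

For a candidate $q$, let $q^0$ be obtained by replacing $m$ with $m_j$ in (3). Then $|q-q^0|\le2|m-m_j|$. Since $\|q-q^*\|^2\ge\|q^0-q^*\|^2/2-\|q-q^0\|^2$ and $\nu\le1/16$,
$$U\ge\frac{\nu b}4\|q^0-q^*\|^2+\frac b{32}\|q-q^0\|^2 .$$
Split $q-q^*=(q^0-q^*)+(q-q^0)$. The functions $q^0-q^*$ have a uniform $n^{-1}$-net of size at most $Cpn^3$. By Lemma 2(i) and $p\ge n$, they contribute at most $C\ell/\nu$. The functions $q-q^0$ satisfy the hypothesis of Lemma 2(ii), and contribute at most $C(\ell+r_n)$. $\square$

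For the lower bounds, fix $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ indices. Let $S$ contain one index drawn uniformly and independently from each block. Let $\bar{\mathbb E}$ average over $S$ and over a sample from $P_S$.

**Lemma 4.** Consider a family (7) with $v=\|\xi_1\|^2>0$, $s\le p^{3/5}$ and $\mathrm{KL}(P_S,P_\emptyset)\le C_0v/s$ for all $S$. For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon,\kappa,C_0$, such that the following holds when $v\le c_\epsilon\ell s^2$ and $n$ is large.

(i) Every square-integrable function $h$ of $(K,X)$ chosen from the sample satisfies
$$\bar{\mathbb E}\frac{\langle\Delta_S,h\rangle^2}{\|h\|^2}\le\frac{\epsilon v}{\kappa s},$$
where $0/0=0$.

(ii) Suppose also that $G_K(z_K)=0$, that the slopes in (7) lie in $[b,B]$, and that $|z_K|+\kappa|\Delta_S|\le6$. Then, for every estimator $\hat q$ and all predictors $T_S$ with values in $[-6,6]$,
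$$\bar{\mathbb E}\{R(\hat q)-R(T_S)\}\ge\frac B2\Big\{(1-\epsilon)\frac vs-\max_S\|T_S-z_K-\Delta_S\|^2\Big\}.$$

**Proof of Lemma 4.** The variables $\xi_j/\sqrt v$ are orthonormal, and the law of $(K,X)$ does not depend on $S$. Thus the numbers $a_j=\langle\xi_j,h\rangle/(\sqrt v\|h\|)$ are statistics with $\sum_ja_j^2\le1$.

Put $\epsilon'=\epsilon/\kappa$ and $J=\{j:a_j^2>\epsilon'/(4s)\}$. Then $|J|\le4s/\epsilon'$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{j\in S}a_j\Big)^2\le\frac{\epsilon's}2+2|J\cap S|.$$
If the sample were drawn from $P_\emptyset$ independently of $S$, independence of the blocks would give $E\,M^{|J\cap S|}\le e^{4s/\epsilon'}$. The inequality $E_PZ\le\mathrm{KL}(P,Q)+\log E_Qe^Z$ therefore yields
$$\bar{\mathbb E}|J\cap S|\,\log M\le\frac{nC_0v}s+\frac{4s}{\epsilon'}\le C_0c_\epsilon s\log p+\frac{4s}{\epsilon'}.$$
For large $n$, $\log M\ge(\log p)/3$. So $\bar{\mathbb E}|J\cap S|\le\epsilon's/4$ if $c_\epsilon$ is small and $n$ is large. Since $\langle\Delta_S,h\rangle^2/\|h\|^2=vs^{-2}(\sum_{j\in S}a_j)^2$, this proves (i).

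In (ii), the conditional quantile given $(K,X)$ lies in $[-6,6]$. Truncating $\hat q$ to that interval cannot increase its risk. We have $G(z_K)=-B\Delta_S$. With $h=\hat q-z_K$, (A.1) gives
$$R(\hat q)-R(z_K)\ge-B\langle\Delta_S,h\rangle+\frac b2\|h\|^2\ge-\frac{B\kappa}2\,\frac{\langle\Delta_S,h\rangle^2}{\|h\|^2}.$$
It also gives
$$R(T_S)-R(z_K)\le\frac B2\big\{\|T_S-z_K-\Delta_S\|^2-\|\Delta_S\|^2\big\}. \tag{A.10}$$
Now use $\|\Delta_S\|^2=v/s$ and (i). $\square$

The divergence condition of Lemma 4 holds in all three examples. To see this, reveal $K$ and bound the divergence by the conditional chi-square distance. When $\varphi_K\equiv1$, only the two outer masses change, and the bound is $CE\Delta_S^2=Cv/s$. In Examples 2 and 3 the bounds are $CE(\Delta_S^2/d)$ and $CE(\Delta_S^2/d_k)$, respectively. Both are at most $C/s$, and there $v$ is a positive constant.

**Proof of Theorem 1.** *Upper bound for $W<1$.* Take a competitor $T$ in (2) with $|w_0|\le2$. Write $w_j=\lambda_ju_j$, where $\lambda$ is a probability vector and $|u_j|\le W$. Use the notation of Lemma 1. Let $\pi$ put mass $\lambda_j$ on
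$$q_j=ET+u_j(m_j-Em_j)+t\,g(m_j-a).$$
This is a candidate (3) with $m=m_j$, because $|ET-u_jEm_j|\le4$. We have $q_\pi=T+t\bar g$ and $\|\bar g\|^2\le A_2$. Also
$$V(\pi)\le\sum_j\lambda_j\|q_j-ET\|^2\le2A_1+2t^2A_2.$$
By (A.1), (A.8) and Lemma 1,
$$\mathcal Q(\pi)\le R(T)-tc_1(A_1/s_n+A_2)+C\psi+Bt^2A_2+\nu BA_1 .$$
Decrease $t$, if necessary, so that $t\le c_1/B$. Take $\nu=\min(1/16,\,tc_1/B)/s_n$. Then $\mathcal Q(\pi)\le R(T)+C\psi$ and $\ell/\nu\le C\psi$. Lemma 3 completes the argument.

*Upper bound for $W\ge1$.* Minimize $R_n$ over all functions $w_0+\sum_jw_jh_j(x_j)$ with $|w_0|\le W+1$, $\sum_{j\ge1}|w_j|\le W$ and $h_j\in\mathcal H$. By symmetrization, contraction and the symmetry of $\mathcal H$, the regret is at most
$$Cn^{-1/2}+CW\,\mathbb E\sup_{j,\ h\in\mathcal H}\mathbb P_n^\varepsilon h(x_j).$$
By Lemma 2(ii), this is at most $C\sqrt\ell$.

*Lower bound $c\psi$ for $W_c\le W<1$.* Use Example 1, and put
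$$V_1=\sum_{k=1}^N\omega_ky_k^2,\qquad V_2=\sum_{k=1}^N\omega_ky_k^2\,(1-\chi_{k+1}/\chi_k)^2 .$$
Then $v\asymp V_1$ and $P(L_j=k)\asymp\omega_k$. Moreover,
$$|E(\Delta_S\mid K,L_j)|\le|\xi_j|/s\le Cy_{L_j}/s.$$
Provided that $y_N$ is small, (8) and the lower bound on the density show that, under $P_S$,
$$|m_j(x_k)-y_k|\le Cy_k\{(1-\chi_{k+1}/\chi_k)+1/s\}. \tag{A.11}$$
For $k=0$, the first term in braces is absent.

In particular, $|m_j(x_k)|\le Cy_Nr^{k-N}$. Interpolate these values by smooth bumps with disjoint supports, the one at $x_k$ having width of order $(N-k+2)^{-2}$. The interpolant and its $\beta$th derivative are bounded by
$$Cy_N\sup_{i\ge0}r^{-i}(i+2)^{2\beta}\le Cy_N.$$
Hence, once $y_N$ is below a small constant, $P_S\in\mathcal P$ and the additional hypotheses of Lemma 4(ii) hold.

Take $T_S=(W/s)\sum_{j\in S}m_j$. Then $T_S-z_K-\Delta_S=(W/s)\sum_{j\in S}(m_j-y_{L_j})$. By (A.11), its squared norm is at most $C(V_2+V_1/s^2)$. So there are constants $c_2$ and $s_0$ for which this squared norm is at most $v/(4s)$ whenever
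$$s=\lfloor c_2V_1/V_2\rfloor\ge s_0 .$$
This $s$ does not depend on $y_0$. Choose $y_0$ so that $v=c_3\ell s^2$, with $c_3$ small. Lemma 4(ii) with $\epsilon=1/2$ then bounds the maximal regret below by $Bv/(8s)\asymp\ell s$.

It remains to arrange that $s\asymp s_n$ and that $y_N$ is small. Below, $N_0$ is a constant large enough to ensure $s\ge s_0$.

If $\gamma>2$, take $\chi_k=1$ for $k\le N$, and
$$N=N_0+\Big\lfloor\frac{\log(1/\ell)}{(2\gamma-2)\log r}\Big\rfloor .$$
Then $V_1\asymp y_0^2$ and $V_2\asymp y_0^2r^{(2-\gamma)N}$. Hence $s\asymp r^{(\gamma-2)N}\asymp s_n$, and $y_N^2\asymp c_3\ell r^{(2\gamma-2)N}\le Cc_3$.

If $\gamma=2$, take $\chi_k=N+1-k$, and
$$N=N_0+\Big\lfloor\frac{\log(1/\ell)}{4\log r}\Big\rfloor .$$
Then $\omega_k\asymp r^{-2k}\chi_k^2/N^2$, so $V_1\asymp Ny_0^2$ and $V_2\asymp y_0^2/N$. Hence $s\asymp N^2\asymp s_n$, and $y_N^2\asymp c_3\ell N^3r^{2N}\le Cc_3$.

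In both cases $y_N$ is as small as required when $c_3$ is small. Also $s\le C\sqrt n\le p^{3/5}$ for large $n$.

*Lower bound $c\psi$ for other $W$.* For $W\ge1$ it follows from Theorem 3, whose proof below does not use Theorem 1.

For $W<W_c$, use (7) with a single state, independent uniform covariates, $z_K=0$, $G_K(y)=by$, $\varphi_K\equiv1$ and $s=1$. Let $\xi_j=\delta(2X_j-1)$, with $\delta^2$ a small multiple of $\ell$. If $S=\{j\}$, then $m_j=\kappa\xi_j$ and the other marginal quantiles vanish. Take $T_S=(W/\kappa)m_j$, so that $\|T_S-\Delta_S\|^2=(1-W)^2v$. Lemma 4(ii) with $\epsilon=W/2$ gives regret at least $BWv/4\ge c\ell$.

*Lower bound $cr_n$.* Let $X$ be uniform on the cube, and let $k=\lceil n^{1/(2\beta+1)}\rceil$. Take a smooth nonzero function $\varphi_0$ supported in $(0,1)$ with integral zero. For signs $\sigma_i$ and a small constant $\delta$, put
$$m_\sigma(x)=\delta k^{-\beta}\sum_{i=1}^k\sigma_i\varphi_0(kx-i+1),\qquad G(y)=b\{y-m_\sigma(X_1)\}.$$
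Then $m_1=m_\sigma$, the other marginal quantiles vanish, and the law belongs to $\mathcal P$. Put $u=\min(W,1)$, compare with $um_1$, and truncate $\hat q$ to $[-6,6]$. The regret is at least
$$\frac b2\big\{\mathbb E\|\hat q-m_\sigma\|^2-(1-u)^2\|m_\sigma\|^2\big\}.$$
Changing one sign gives sample laws with divergence at most $C\delta^2$. For small $\delta$, their total variation distance is at most $u/2$. For their densities $f_\pm$ and any real $z$,
$$\tfrac12\{f_+(z-1)^2+f_-(z+1)^2\}\ge\min(f_+,f_-).$$
Project $\hat q$ on the $k$ orthogonal bumps and average over $\sigma$. This shows that $\mathbb E\|\hat q-m_\sigma\|^2$ is on average at least $(1-u/2)\|m_\sigma\|^2$. The maximal regret is therefore at least $bu\|m_\sigma\|^2/4\ge cr_n$. $\square$

**Proof of Theorem 2.** The regret is nondecreasing in $W$, so we may assume $W<1$ and use Example 2. The functions $m_j$ do not depend on $S$, so knowing them gives no information about $S$. Put
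$$T_S=\frac{W\alpha}s\sum_{j\in S}m_j+\frac{W(1-\alpha)}{p-s}\sum_{j\notin S}m_j. \tag{A.12}$$
By conditional independence, $\|T_S-z_K-\Delta_S\|^2\le C/(p-s)$. In split states $G_K(z_K)=0$, and in unanimous states $T_S=z_K$. So (A.10) still holds. For $s\le p^{3/5}$ and large $n$, it gives
$$R(T_S)-R(z_K)\le-\frac{Bv}{4s}. \tag{A.13}$$

The function $h=\hat q-z_K$ is a linear combination of the orthogonal variables $1,z_K,\xi_1,\ldots,\xi_p$, whose norms are positive constants. By (9) and $E(\xi_j\mid K)=0$, we have $E\{G_K(z_K)h\}=0$. The conditional density is at least $b$ on $[z_K-1,z_K+1]$. Therefore
$$R(\hat q)-R(z_K)\ge-B\langle\Delta_S,h\rangle+\frac b2E\min(h^2,|h|).$$
Given $K$, the $\xi_j$ are independent, centred and bounded. Hence $E(\sum_ja_j\xi_j)^4\le C(\sum_ja_j^2)^2$ for all real $a_j$, and so $Eh^4\le C\|h\|^4$. The Paley–Zygmund inequality gives $P(|h|\ge\|h\|/2)\ge c$. Thus the last term above is at least $c_4\min(\|h\|^2,\|h\|)$ for a constant $c_4>0$.

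Put $\Lambda=B|\langle\Delta_S,h\rangle|/\|h\|$, so that $\Lambda\le B\sqrt{v/s}$. If $s\ge B^2v/c_4^2$, then $\Lambda\le c_4$, and
$$R(\hat q)-R(z_K)\ge-\Lambda\|h\|+c_4\min(\|h\|^2,\|h\|)\ge-\frac{\Lambda^2}{4c_4}.$$
Take $\epsilon=\min\{1/2,\,c_4/(2b)\}$ and $s=\lceil C_1\ell^{-1/2}\rceil$, with $C_1$ large. Then $s\ge B^2v/c_4^2$, $v\le c_\epsilon\ell s^2$, and $s\le p^{3/5}$ for large $n$. Lemma 4(i) gives $\bar{\mathbb E}\Lambda^2/(4c_4)\le Bv/(8s)$. With (A.13), the average regret is at least $Bv/(8s)\ge c\sqrt\ell$. $\square$

**Proof of Theorem 3.** Use Example 3, in which $P_S\in\mathcal P_0$ and $v$ is a positive constant. Let $T_S$ be (A.12) with $W=1$. It is a convex combination of the marginal quantiles, and $\|T_S-z_K-\Delta_S\|^2\le C/(p-s)$.

Take $s=\lceil C_1\ell^{-1/2}\rceil$ with $C_1$ large. For small $\alpha$ and large $n$, all hypotheses of Lemma 4(ii) hold with $\epsilon=1/2$. Since $s\le C\sqrt n$ and $p\ge n$,
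$$\bar{\mathbb E}\{R(\hat q)-R(T_S)\}\ge\frac B2\Big(\frac v{2s}-\frac C{p-s}\Big)\ge c\sqrt\ell$$
for large $n$. $\square$
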